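# On the global convergence of bi-level stochastic gradient methods that ignore the inner Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Couellan and Wang tune a regularization weight with a bi-level stochastic gradient in which the inner Hessian is taken to be the identity. This direction is in general not the gradient of the problem, and it can point uphill. We ask what it computes when the inner objective is affine in the outer variable. Suppose that some unknown value of that variable makes the gradients of the inner and outer objectives agree up to $\eta$. We prove that, from any starting point, the method brings the norm of the outer gradient with respect to the *inner* variable down to $\eta$. The inner problem need not be well conditioned or even convex. For a convex outer objective, this is a global guarantee.

Exact differentiation does worse. With inner condition number $\kappa$, its stationary points can miss the level $\eta$ by the sharp factor $(\kappa+1)/(2\sqrt\kappa)$. Every method that sees only the inner solution and its derivatives needs exponentially many queries to avoid a factor of order $\sqrt\kappa$. Going below $\eta$ is NP-hard. We also obtain a nearly optimal use of validation data and an almost sure global guarantee for tuning support vector machines.

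## 1 Introduction

This article is about the bi-level problem

$$\min_{x\in X}\ \Phi(x)=F(y(x))\qquad\text{s.t.}\quad y(x)\in\operatorname*{argmin}_{y\in\mathbb R^m}\ G(x,y),\qquad G(x,y)=G^0(y)+\sum_{l=1}^n x^lG^l(y),\tag{1}$$

with $X\subset\mathbb R^n$, $F=\frac1N\sum_iF_i$ and $G=\frac1J\sum_jG_j$, each $G_j$ being affine in $x$. In learning problems $F$ is a validation loss, and $x$ collects the weights of penalties, data sources or training points.

Write $B(y)=[\nabla G^1(y),\dots,\nabla G^n(y)]$ for the mixed derivative of $G$. When the implicit function theorem applies, $\nabla\Phi=-B^\top[\nabla_y^2G]^{-1}\nabla F$. Couellan and Wang [8] study stochastic methods whose mean direction makes an acute angle with $\nabla\Phi$. In their application to piecewise linear losses [8, Section 5], they take $\nabla^2_yG=I$, so the direction being sampled is

$$h(y)=-B(y)^\top\nabla F(y).\tag{2}$$

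However, the Hessian is the identity only away from the kinks of the loss, and inner solutions often lie on kinks. So $h$ is not $\nabla\Phi$, and the angle condition need not hold. Yet the method is reported to work well [7]. Our question is what it converges to, and how good that limit is.

The direction (2) is also widely used for smooth losses, as the $T_1$–$T_2$ or one-step hypergradient [13] and for weighting data [5, 9, 17]. Its analyses treat it as an approximation of $\nabla\Phi$. They obtain descent, or approximate stationarity of $\Phi$, when the inner iteration contracts fast enough or the problem is well enough conditioned [4, 10, 19]. The guarantees of [17, 20] concern a model trained with weights that are chosen afresh at each step, and do not produce an $x$ with a good inner solution.

For accurate gradients, the target is usually a stationary point of $\Phi$; see [16] for recent rates. Global results are available under Polyak–Łojasiewicz conditions on a penalized problem, verified for certain linear models [22], or by training one model at each point of a grid of size exponential in $n$ [14].

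We do not compare $h$ with $\nabla\Phi$. Instead, we move the angle condition of [8] from the outer variable to the inner one. Let $Y\subset\mathbb R^m$ contain the inner solutions and all points that the method may visit.

**Assumptions:**

- **B1** The set $X$ is closed and convex, the functions $F_i$ and $G_j$ are differentiable, and $\nabla F$ is bounded on $Y$.
- **B2** There are $w\in X$, $\mu>0$ and $\eta\ge0$ such that, on $Y$,
$$\nabla F(y)^\top\nabla_yG(w,y)\ge\mu\|\nabla F(y)\|\,\big(\|\nabla F(y)\|-\eta\big).$$
- **B3** There are $w\in X$ and $\eta\ge0$ such that $\|\nabla F(y)-\nabla_yG(w,y)\|\le\eta$ on $Y$.

Assumption B3 implies B2 with $\mu=1$, and is used only where stated. It says that some weighting of the training objective resembles the validation objective. For instance, $\eta=0$ when the validation distribution is a mixture of the sources. The algorithms know neither $w$ nor $\eta$. The bound on $\nabla F$ in B1 only ensures integrability.

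Under B2, stochastic steps along $h$ reach $\|\nabla F(y(x))\|\le\eta+o(1)$. This is much more than stationarity of $\Phi$: for convex $F$, it compares $y(x)$ with all other models. We then show that exact gradients cannot give this guarantee, and that improving on the level $\eta$ is NP-hard.

The upper bounds come from one identity, which turns (1) into an online learning problem, followed by standard regret estimates [1, 12, 15]. Regret has been used in a related way in inverse optimization [3] and for adapting step sizes [6]. To our knowledge, the guarantees for (2) and the separation from exact differentiation are new.

Section 2 contains the identity. Sections 3 and 4 treat outer approximation and then inner and outer approximation. Section 5 proves the lower bounds, Section 6 returns to the learning problem of [8], and Section 7 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

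### 2.1 Bi-level differentiation without the Hessian

Two examples show how $h$ differs from $\nabla\Phi$. First, the minimizer of $\frac12\zeta^2+\delta[(1-\zeta)_++(1-\zeta/2)_+]$ equals $1$ for all $\delta\in[2/3,2]$. Its derivative there is $0$, whereas the formula of [8], a sum over the points with nonzero loss, gives $1/2$.

Second, take

$$F(y)=\tfrac12y^\top\begin{pmatrix}1&0\\0&10\end{pmatrix}y,\qquad G(x,y)=F(y)-y^\top\begin{pmatrix}1&0\\1&1\end{pmatrix}x .$$

Assumption B3 holds with $w=0$ and $\eta=0$. At $x=(1,-3)$ we find $h=(-1,-2)$ and $\nabla\Phi=(0.8,-0.2)$. Their inner product is negative, so a small step along $-h$ increases $\Phi$. The quantity that decreases is the distance to $w$.

**Lemma 2.1** *Assume B1 and B2. For $x\in X$ and $y\in Y$, put $g=\nabla F(y)$ and $r=\nabla_yG(x,y)$. Then*

$$h(y)^\top(x-w)=g^\top\big(\nabla_yG(w,y)-r\big)\ \ge\ \mu\|g\|^2-(\mu\eta+\|r\|)\|g\|.\tag{3}$$

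**Proof** Since $G$ is affine in $x$,

$$B(y)(w-x)=\nabla_yG(w,y)-\nabla_yG(x,y).\tag{4}$$

Multiply by $g^\top$, then apply B2 and the Cauchy–Schwarz inequality. ∎

Call $(x,y)$ a *rest point* if $\nabla_yG(x,y)=0$ and $h(y)^\top(x'-x)\ge0$ for all $x'\in X$. By (3), every rest point in $X\times Y$ satisfies $\|\nabla F(y)\|\le\eta$.

### 2.2 The outer step

Let $\|\cdot\|_X$ be a norm on $\mathbb R^n$ with dual $\|\cdot\|_*$. Let $D$ be the Bregman divergence of a function that is $1$-strongly convex on $X$ for this norm. We use the step

$$x_{k+1}=\operatorname*{argmin}_{x\in X}\ \{\alpha_k\tilde g_k^\top x+D(x,x_k)\}.\tag{5}$$

For $D(x,x')=\frac12\|x-x'\|^2$ this is a projected gradient step. On the simplex with the relative entropy it is a multiplicative update, as in [5, 9], and $D(w,x_0)\le\log n$ for uniform $x_0$.

The optimality condition of (5) gives $\|x_{k+1}-x_k\|_X\le\alpha_k\|\tilde g_k\|_*$. By [15, Lemma 2.1],

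$$\alpha_k\tilde g_k^\top(x_k-w)\le D(w,x_k)-D(w,x_{k+1})+\tfrac12\alpha_k^2\|\tilde g_k\|_*^2 .\tag{6}$$

We write $E_k$ for the expectation given the history up to and including $(x_k,y_k)$, and we put $g_k=\nabla F(y_k)$ and $r_k=\nabla_yG(x_k,y_k)$.

## 3 Global convergence with outer approximation

In the first method, the inner solver may return any exact or approximate stationary point.

**Algorithm 1**

> Fix $x_0\in X$ and positive steps $\alpha_0,\dots,\alpha_{K-1}$.
> **for** $k=0,\dots,K-1$ **do**
> 1. Compute $y_k\in Y$ with $\nabla_yG(x_k,y_k)$ zero or small.
> 2. Draw $i$ uniformly and set $\tilde g_k=-B(y_k)^\top\nabla F_i(y_k)$.
> 3. Obtain $x_{k+1}$ from (5).
>
> Return $(x_\tau,y_\tau)$, where $\tau$ is drawn independently with $P(\tau=k)\propto\alpha_k$.

**Theorem 3.1** *Suppose that:*

1. *B1 and B2 hold;*
2. *$E_k\|\tilde g_k\|_*^2\le L^2\|g_k\|^2+S^2$ for all $k$;*
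3. *$\alpha_kL^2\le2\theta\mu$ for all $k$, where $0\le\theta<1$.*

*Let $\epsilon^2=E\|r_\tau\|^2$, which is zero for exact inner solutions. Then*

$$\big(E\|\nabla F(y_\tau)\|^2\big)^{1/2}\le\frac{\eta+\epsilon/\mu}{1-\theta}+\left(\frac{D(w,x_0)+\frac12S^2\sum_k\alpha_k^2}{(1-\theta)\,\mu\sum_k\alpha_k}\right)^{1/2}.\tag{7}$$

**Proof** We have $E_k\tilde g_k=h(y_k)$. Take $E_k$ in (6), and use (3) with conditions 2 and 3:

$$\alpha_k\Big[(1-\theta)\mu\|g_k\|^2-(\mu\eta+\|r_k\|)\|g_k\|\Big]\le D(w,x_k)-E_kD(w,x_{k+1})+\tfrac12\alpha_k^2S^2 .$$

Take expectations, sum over $k$ and divide by $(1-\theta)\mu\sum_k\alpha_k$. Let $\rho$ be the left side of (7), and let $a$ and $b$ be the two terms on its right. The Cauchy–Schwarz inequality gives $\rho^2-a\rho\le b^2$, hence $\rho\le a+b$. ∎

**Note on the meaning of (7).** Assume exact inner minimization, and keep the notation $\rho$.

- With the steps of [8], for which $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and with bounded second moments ($L=\theta=0$), we get $\limsup_K\rho\le\eta$.
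- If $S=0$, which is the analogue of the noise condition of [8], a constant step is allowed. If also $\eta=0$, then $\sum_kE\|g_k\|^2<\infty$, so $\nabla F(y_k)\to0$ almost surely.
- If $F$ is convex, then $E\Phi(x_\tau)-\inf_X\Phi\le\rho\operatorname{diam}Y$. If $F$ is $\lambda$-strongly convex, then $E\Phi(x_\tau)-\inf_X\Phi\le\rho^2/(2\lambda)$.

Validation data and inner solves are often both scarce. We can save on both by rescaling the same direction with an $n\times n$ matrix, still without any inner Hessian. The rescaling is that of the online Newton step [12], and the batches follow the determinant rule of [1]. Here $F=EF_i$ may be a population risk, of which we hold $N$ independent samples. Let $\Delta$ be the diameter of $X$, and fix $\sigma>0$ and $\theta\in(0,1)$.

**Algorithm 2**

> Fix $x_0\in X$ and $V_0=(n\sigma^2/\Delta^2)I$.
> **for** $k=0,1,\dots$, while unused samples remain, **do**
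> 1. Compute $y_k\in Y$ with $\nabla_yG(x_k,y_k)=0$, and put $B_k=B(y_k)$.
> 2. Let $b_k$ be the smaller of $\lceil\theta/\|B_kV_k^{-1}B_k^\top\|\rceil$ and the number of unused samples.
> 3. Let $\hat g_k$ be the sum of $\nabla F_i(y_k)$ over $b_k$ unused samples, and put $V_{k+1}=V_k+b_kB_k^\top B_k$.
> 4. Let $x_{k+1}$ be the projection of $x_k+V_{k+1}^{-1}B_k^\top\hat g_k$ on $X$ in the norm of $V_{k+1}$.
>
> Return $(x_\tau,y_\tau)$, where $\tau=k$ with probability $b_k/N$.

**Theorem 3.2** *Suppose that:*

1. *B1 and B3 hold;*
2. *on $Y$, we have $\|B\|\le L$, $E\nabla F_i=\nabla F$ and $E[\nabla F_i\nabla F_i^\top]\preceq\sigma^2I$.*

*Put $\Lambda=\log\big(1+NL^2\Delta^2/(n\sigma^2)\big)$. Then Algorithm 2 solves at most $1+2n\Lambda/\theta$ inner problems, and*

$$E\|\nabla F(y_\tau)\|^2\le\frac1{1-\theta}\Big(\eta^2+\frac{\sigma^2n(1+\Lambda)}N\Big).$$

**Proof** Let $\ell_k=\log(\det V_{k+1}/\det V_k)$. Since $V_k\preceq V_0+NL^2I$, we have $\sum_k\ell_k\le n\Lambda$. In every round but the last,

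$$\ell_k\ge\log\big(1+b_k\|B_kV_k^{-1}B_k^\top\|\big)\ge\log(1+\theta)\ge\theta/2 .$$

This bounds the number of rounds.

Put $d_k=w-x_k$ and $W_k=B_kV_{k+1}^{-1}B_k^\top$. The projection does not increase the distance to $w$, so

$$d_{k+1}^\top V_{k+1}d_{k+1}\le d_k^\top V_kd_k+b_k\|B_kd_k\|^2-2(B_kd_k)^\top\hat g_k+\hat g_k^\top W_k\hat g_k .$$

By (4), $B_kd_k=\nabla_yG(w,y_k)$. The two middle terms therefore have conditional mean

$$b_k\big(\|B_kd_k-g_k\|^2-\|g_k\|^2\big)\le b_k\big(\eta^2-\|g_k\|^2\big).$$

For the last term, note that $(b_k-1)\|W_k\|\le\theta$ and $b_k\operatorname{tr}W_k=\operatorname{tr}(I-V_{k+1}^{-1}V_k)\le\ell_k$. Independence of the samples gives

$$E_k[\hat g_k^\top W_k\hat g_k]\le b_k(b_k-1)g_k^\top W_kg_k+b_k\sigma^2\operatorname{tr}W_k\le\theta b_k\|g_k\|^2+\sigma^2\ell_k .$$

Append empty rounds so that there are exactly $N$, and sum. Since $d_0^\top V_0d_0\le n\sigma^2$,

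$$(1-\theta)\,E\sum_kb_k\|g_k\|^2\le N\eta^2+n\sigma^2+n\sigma^2\Lambda .$$

Dividing by $N$ completes the proof. ∎

**Note on the rate.** The model dimension $m$ does not appear, because $\sigma^2$ bounds the second moment in each direction rather than its trace.

The order $n/N$ cannot be improved. Take $X$ the unit ball, $G=\frac12\|y\|^2-x^\top y$ and $F_i=\frac12\|y-z_i\|^2$ with $z_i\sim\mathcal N(w,I)$. Then $\eta=0$, the quantities $L,\Delta,\sigma$ are absolute constants, and $\|\nabla F(y(x))\|=\|x-w\|$. This is the estimation of a Gaussian mean in a ball, whose minimax squared error is of order $\min(1,n/N)$.

For convex $F$ and bounded $Y$, the validation data contribute $\tilde O(\sqrt{n/N})$ to the excess risk. The grid method of [14] attains this order with exponentially many trainings, against $O(n\log N)$ here. That work measures the mismatch in loss values rather than gradients, so its hypotheses differ from ours.

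## 4 Global convergence with inner and outer approximation

We now sample both sums and replace the inner solve by a single gradient step. Let $B_j$ be the mixed derivative of $G_j$.

**Algorithm 3**

> Fix $x_0\in X$, $y_0$ and $\alpha,\beta>0$.
> **for** $k=0,\dots,K-1$ **do**
> 1. Draw $i$ and $j$ uniformly and independently.
> 2. Set $\tilde g_k=-B_j(y_k)^\top\nabla F_i(y_k)$, and obtain $x_{k+1}$ from (5) with step $\alpha$.
> 3. Set $y_{k+1}=y_k-\beta\nabla_yG_j(x_k,y_k)$.
>
> Return $(x_\tau,y_\tau)$ with $\tau$ uniform.

**Theorem 4.1** *Suppose that:*

1. *B1 and B2 hold, and $E_k\|\tilde g_k\|_*^2\le S^2$;*
2. *for $x\in X$, the function $G(x,\cdot)$ is nonnegative with $L_G$-Lipschitz gradient, and $\beta\le1/L_G$;*
3. *$E_k\|\nabla_yG_j(x_k,y_k)-r_k\|^2\le v^2$;*
4. *$\|(G^1(y),\dots,G^n(y))\|_*\le C$ on $Y$.*

*Then*

$$E\|\nabla_yG(x_\tau,y_\tau)\|^2\le\epsilon^2:=\frac{2G(x_0,y_0)}{\beta K}+L_Gv^2\beta+\frac{2CS\alpha}\beta,$$

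$$\big(E\|\nabla F(y_\tau)\|^2\big)^{1/2}\le\eta+\frac\epsilon\mu+\Big(\frac{D(w,x_0)}{\mu\alpha K}+\frac{\alpha S^2}{2\mu}\Big)^{1/2}.$$

*For $\alpha\asymp K^{-2/3}$ and $\beta\asymp K^{-1/3}$, the two right sides are $O(K^{-1/3})$ and $\eta+O(K^{-1/6})$.*

**Proof** Conditions 2 and 3 give

$$E_kG(x_k,y_{k+1})\le G(x_k,y_k)-\tfrac12\beta\|r_k\|^2+\tfrac12L_Gv^2\beta^2 .$$

By condition 4,

$$G(x_{k+1},y_{k+1})-G(x_k,y_{k+1})\le C\|x_{k+1}-x_k\|_X\le C\alpha\|\tilde g_k\|_*,$$

and the right side has mean at most $CS\alpha$. Adding these inequalities, summing over $k$ and using $G\ge0$ proves the first bound.

The proof of Theorem 3.1 used the definition of $\tilde g_k$ only through $E_k\tilde g_k=h(y_k)$. This holds here because $i$ and $j$ are independent. The second bound is thus (7) with $L=\theta=0$. ∎

## 5 Limits of exact differentiation

The examples of this section all have $F(y)=\frac12\|y\|^2$. Then $\Phi(x)=\frac12\|\nabla F(y(x))\|^2$, so comparing methods by the gradient of $F$ is the same as comparing them by the bi-level objective.

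**Proposition 5.1** *Assume B1 and B3. Let $G$ be $C^2$ and strongly convex in $y$, with $\nabla^2_yG$ of condition number at most $\kappa$. Every stationary point $x$ of $\Phi$ on $X$ satisfies*

$$\|\nabla F(y(x))\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\eta .$$

*The factor is the best possible, even for strict local minimizers with $n=1$ and $m=2$.*

**Proof** At $y=y(x)$, put $H=\nabla_y^2G(x,y)$, $g=\nabla F(y)$ and $e=g-\nabla_yG(w,y)$. Kantorovich's inequality gives $g^\top H^{-1}g\ge\frac{2\sqrt\kappa}{\kappa+1}\|g\|\|H^{-1}g\|$. By stationarity and (4),

$$0\ge\nabla\Phi(x)^\top(x-w)=(g-e)^\top H^{-1}g\ge\|H^{-1}g\|\Big(\frac{2\sqrt\kappa}{\kappa+1}\|g\|-\eta\Big),$$

which proves the bound.

For sharpness, let $H=\operatorname{diag}(1,\kappa)$, $e=\eta(\sqrt\kappa,1)/\sqrt{\kappa+1}$ and $\bar y=\lambda(1,\sqrt\kappa)$ with $\lambda>0$. On $X=[0,1]$ take

$$G(x,y)=\tfrac{1-x}2\|y-e\|^2+\tfrac x2(y-\bar y)^\top H(y-\bar y).$$

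Assumption B3 holds with $w=0$, the condition number is at most $\kappa$, and $y(1)=\bar y$. Moreover,

$$\Phi'(1)=(\bar y-e)^\top H^{-1}\bar y=2\lambda^2-\lambda\eta\sqrt{(\kappa+1)/\kappa}.$$

This is negative exactly when $\|\bar y\|<\eta(\kappa+1)/(2\sqrt\kappa)$, and then $x=1$ is a strict local minimizer. ∎

Restarts and higher derivatives do not remove this loss. Call *implicit* any method, possibly randomized, that knows $F$ and $X$ and learns about $G$ only by querying points $x\in X$. Each query returns $y(x)$ and its derivatives of all orders. This class includes gradient and Newton methods on $\Phi$, the method $BSG_o$ of [8] with its unbiased estimator, and all derivative-free searches on $\Phi$.

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $0<\eta\le1$, and let $X$ be the unit ball. There is a family of smooth problems (1), with $m=n+1$ and $F=\frac12\|y\|^2$, which satisfy the inequality of B3 on all of $\mathbb R^m$ and have $\frac12I\preceq\nabla^2_yG\preceq C\eta^{-2}I$, such that:*

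1. *on every problem of the family, Algorithm 1 with exact inner solutions, $\tilde g_k=h(y_k)$, $x_0=0$ and Euclidean steps $\alpha_k=1/25$ achieves*
$$\min_{k<K}\|y(x_k)\|\le2\eta+5/\sqrt K;$$
2. *for every implicit method making $K$ queries, there is a problem of the family on which its output $\hat x$ satisfies*
$$P\big(\|y(\hat x)\|<1\big)\le(K+1)e^{-n/8}.$$

For example, with $\eta=1/10$ the condition number is an absolute constant. Algorithm 1 reaches $\Phi<1/8$ within $300$ steps in every dimension, while implicit methods need exponentially many queries to reach $\Phi<1/2$. In general the lost factor $1/\eta$ is of order $\sqrt\kappa$, which matches Proposition 5.1.

**Proof** Let $\psi(z)=3\sqrt{1+z^2}$. Its derivative is an odd diffeomorphism of $\mathbb R$ onto $(-3,3)$, and $0<\psi''\le3$. Fix a smooth compactly supported function $a$ with

$$\psi'(a(t))=\frac1{1-t}\qquad\text{for }-1\le t\le\tfrac12 .$$

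Fix $c\in(0,1]$ such that $c(6|a''|+3a'^2)\le\frac14$ and $6c|a'|\le1$ everywhere.

Write $y=(u,s)\in\mathbb R^n\times\mathbb R$. The family is indexed by unit vectors $w$. Define

$$t=\frac{w^\top u}\eta,\qquad z=\frac{s-1}{c\eta^2}-a(t),\qquad Q(y)=c\eta^2\big[\psi(z)-\psi(a(t))\big],$$

$$G(x,y)=\tfrac12\|y\|^2-\eta\,x^\top u+(1-w^\top x)\,Q(y).$$

This function is affine in $x$. At $x=w$ we have $\nabla F-\nabla_yG(w,\cdot)=(\eta w,0)$, which gives B3.

With $\bar w=(w,0)$, differentiation yields

$$\partial_sQ=\psi'(z),\qquad\nabla_uQ=-c\eta\,a'(t)\big[\psi'(z)+\psi'(a(t))\big]w,\tag{8}$$

$$\nabla^2Q=c\eta^2\psi''(z)\,\nabla z\nabla z^\top-c\Big[a''\big(\psi'(z)+\psi'(a)\big)+\psi''(a)\,a'^2\Big]\bar w\bar w^\top .$$

The first term of $\nabla^2Q$ is positive semidefinite, with norm at most $\frac14+3/(c\eta^2)$. The second has norm at most $\frac14$. Since $0\le1-w^\top x\le2$,

$$\tfrac12I\preceq\nabla_y^2G\preceq\big(2+6/(c\eta^2)\big)I .$$

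By (8), $\|\nabla Q\|\le\sqrt{10}$, so $\|B\|\le\eta+\sqrt{10}<5$. Apply Theorem 3.1 with $Y=y(X)$, $\mu=1$, $L=5$, $S=0$, $\theta=\frac12$ and $D(w,x_0)=\frac12$. This proves the first claim.

Now suppose that $w^\top x\le\frac12$, and consider $y=(\eta x,1)$. There $t=w^\top x$ and $z=-a(t)$. Since $\psi'$ is odd, (8) gives $\nabla_uQ=0$ and $\partial_sQ=-1/(1-t)$. Hence $\nabla_yG(x,y)=0$, and

$$y(x)=(\eta x,1)\qquad\text{whenever }w^\top x\le\tfrac12 .\tag{9}$$

The right side does not depend on $w$, and its norm is at least $1$.

Fix the random seed of an implicit method and run it against the map $x\mapsto(\eta x,1)$. Its queries and output are $K+1$ points of $X$ that do not depend on $w$. Draw $w$ uniformly on the sphere. For each of these points, $P(w^\top x\ge\frac12)\le e^{-n/8}$ by the spherical cap bound [2, Lemma 2.2]. If none of these events occurs, (9) holds near all the points. The true run then coincides with the simulated one, and $\|y(\hat x)\|\ge1$. Averaging over the seed and choosing a worst $w$ proves the second claim. ∎

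The optimum of (1) may lie far below the level $\eta$. Bi-level problems are NP-hard in general [11], and we show that the hardness begins exactly at this level.

**Proposition 5.3** *Fix a rational $\varepsilon\in(0,\frac13)$. Consider explicitly given problems (1) in which $X$ is a polytope, $F=\frac12\|y\|^2$, $G$ is strongly convex in $y$, and B3 holds with $\eta=1$. It is NP-hard to distinguish $\min_x\|y(x)\|\le3\varepsilon$ from $\min_x\|y(x)\|\ge1$. This remains true when $\operatorname{diam}X$ and $\sup_x\|B(y(x))\|$ are polynomially bounded.*

On these problems, Theorem 3.1 reaches $\|y(x)\|\le1+\varepsilon$ with polynomially many inner solves.

**Proof** We reduce from not-all-equal 3-satisfiability [18] on $d$ variables. Let $P$ be the set of $p\in[-1,1]^d$ for which the three literals $\pm p_i$ of each clause have a sum in $[-1,1]$. The solutions of the instance are the sign vectors in $P$.

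If $p\in P$ and $\|p\|^2>d-\frac12$, then each $p_i$ is within $0.3$ of its sign. After rounding, each clause sum is odd and of modulus below $1.9$, so the rounded vector is a solution.

Let $X=\{(t,tp):0\le t\le1,\ p\in P\}$, $\gamma=\varepsilon/d$ and $M=32d/(\gamma\varepsilon)^2$. For $y=(u,s)\in\mathbb R^d\times\mathbb R$, define the convex function $q(y)=s+2\|u\|^2/\gamma^2-2d$ and put

$$G((t,z),y)=\tfrac12\|u\|^2+\tfrac12(s-1)^2+t\Big[\tfrac M2\|u\|^2+\frac{q(y)_+^2}{\varepsilon^2}\Big]-M\gamma z^\top u .$$

Assumption B3 holds with $w=0$ and $\eta=1$. At $x=(t,tp)$, the inner objective equals, up to a constant,

$$\tfrac12\|u\|^2+\tfrac12(s-1)^2+\tfrac{tM}2\|u-\gamma p\|^2+t\,q(y)_+^2/\varepsilon^2 .\tag{10}$$

Its value at $(\gamma p,0)$ is at most $\frac12(1+\gamma^2d)\le1$. Hence all inner solutions have norm at most $3$, and $B$ is polynomially bounded on them.

If the instance has no solution, then $\|p\|^2\le d-\frac12$ on $P$. The point $\big(\frac{tM}{1+tM}\gamma p,\,1\big)$ minimizes the first three terms of (10) and has $q\le0$. It is therefore $y(x)$, and $\|y(x)\|\ge1$.

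If $p$ is a solution, take $t=1$. The bound on the minimum of (10) gives

$$q\le\varepsilon,\qquad\|u-\gamma p\|\le\frac{\gamma\varepsilon}{4\sqrt d},\qquad s\ge-\frac{\gamma^2d}2 .$$

It follows that $\|u\|\le2\varepsilon$ and

$$s=q+2\big(\|p\|^2-\|u/\gamma\|^2\big)\le\varepsilon+4\sqrt d\,\|p-u/\gamma\|\le2\varepsilon .$$

Thus $\|y(x)\|\le3\varepsilon$. ∎

## 6 Regularized empirical risk minimization

We return to Problem (20) of [8], with both sums normalized:

$$\min_{\delta\ge0}\ \Phi(\delta)=F(\zeta(\delta)),\qquad\zeta(\delta)=\operatorname*{argmin}_{\zeta\in\mathbb R^m}\ \tfrac12\|\zeta\|^2+\delta R(\zeta),\qquad R=\frac1J\sum_j\phi_j .$$

The functions $F_i$ and $\phi_j$ are convex and $1$-Lipschitz, and need not be differentiable.

At $\zeta=\zeta(\delta)$, choose any $g_i\in\partial F_i(\zeta)$, with mean $g$. Choose $s_j\in\partial\phi_j(\zeta)$ whose mean $s$ satisfies $\zeta+\delta s=0$. Away from a kink, $s_j$ is the gradient used in [8]; at a kink, it is supplied by the dual solution. With $i$ and $j$ uniform and independent, the method is

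$$\delta_{k+1}=\max\{0,\ \delta_k+\alpha_k\,g_i^\top s_j\}.\tag{11}$$

The mismatch between validation and training is now

$$\eta=\sup\{\|g-s\|:\ \zeta\in\mathbb R^m,\ g\in\partial F(\zeta),\ s\in\partial R(\zeta)\}.$$

In this setting we can control the last iterate, with no bound on the inner solutions.

**Theorem 6.1** *Let $F_\eta=\inf_{u\in\mathbb R^m}\{F(u)+\eta\|u\|\}$. Then:*

1. *every $\delta$ at which $g^\top s=0$ satisfies $\Phi(\delta)\le F_\eta$;*
2. *if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then from any $\delta_0\ge0$ the iterates (11) satisfy $\limsup_k\Phi(\delta_k)\le F_\eta$ almost surely.*

In particular, the limit is at most $\Phi(\delta')+\eta\|\zeta(\delta')\|$ for every $\delta'\ge0$.

**Proof** Fix $u\in\mathbb R^m$ and $\varepsilon>\eta$. Put $w=\|u\|/\varepsilon$ and $\ell=F(u)+\varepsilon\|u\|$. Convexity gives $g^\top\zeta\ge F(\zeta)-F(u)-\|u\|\|g\|$. The definition of $\eta$ gives $g^\top s\ge\|g\|^2-\varepsilon\|g\|$. Therefore, for every $\delta\ge0$,

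$$(w-\delta)\,g^\top s=g^\top\zeta+w\,g^\top s\ \ge\ \Phi(\delta)-\ell+w(\|g\|-\varepsilon)^2\ \ge\ \Phi(\delta)-\ell .\tag{12}$$

Since $u$ and $\varepsilon$ are arbitrary, this proves the first claim.

For the second, we first note that $\Phi$ is $1$-Lipschitz. Indeed, two inner solutions satisfy $\zeta-\zeta'=-\delta(s-s')-(\delta-\delta')s'$, and monotonicity of $\partial R$ gives $\|\zeta-\zeta'\|\le|\delta-\delta'|$.

Let $\xi_k=g_i^\top s_j-g^\top s$ be the noise at step $k$. The martingale $\sum\alpha_k\xi_k$ is bounded in $L^2$, so it converges almost surely. Fix such an outcome and $\gamma>0$. Choose $k_0$ beyond which $\alpha_k\le\gamma/8$ and all sums of consecutive terms $\alpha_k\xi_k$ have modulus at most $\gamma/8$.

Call $\bar\delta$ *bad* if $\Phi(\bar\delta)\ge\ell+2\gamma$, and put $I=[\bar\delta-\gamma,\bar\delta+\gamma]\cap[0,\infty)$. On $I$, (12) gives $(w-\delta)g^\top s\ge\gamma$. Hence $w\notin I$, and the drift $g^\top s$ points toward $w$ with modulus bounded away from zero on $I$.

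After time $k_0$, every stay in $I$ is therefore finite, because $\sum\alpha_k=\infty$. During a stay, the iterate never moves more than $\gamma/8$ from its starting position in the direction opposite to $w$. The truncation at $0$ does not affect this: it either pushes toward $w$ or occurs on leaving $I$ on the side of $w$.

Consequently, an iterate that comes within $\gamma/2$ of $\bar\delta$ after time $k_0$ goes on to leave $I$ on the side of $w$. Any later stay begins within $\gamma/8$ of that end of $I$, and so remains within $\gamma/4$ of it. We draw two conclusions:

- each bad point is approached within $\gamma/2$ only finitely often;
- a visit after time $k_0$ to a bad point to the right of $w$ bounds all later iterates.

If infinitely many iterates were bad, the second conclusion would give them an accumulation point. That point would be bad, contradicting the first conclusion. Hence $\limsup_k\Phi(\delta_k)\le\ell+2\gamma$. The exceptional null set does not depend on $\gamma$, $\varepsilon$ or $u$, so the claim follows. ∎

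It remains to see that $\eta$ is small. Each loss in Table 1 of [8] has the form $\phi(b-a^\top\zeta)$, where $\phi$ is convex, $1$-Lipschitz and piecewise linear with at most two kinks.

**Proposition 6.2** *Let the training and validation pairs $(a,b)$ be drawn independently from one law with $\|a\|\le1$. Suppose that $P(b-a^\top\zeta=c)=0$ for every $\zeta$ and every kink $c$. Then $E\eta\le C\sqrt{m/\min(J,N)}$ for an absolute constant $C$.*

**Proof** We use a standard bound. For a class of functions bounded by $1$ whose subgraphs have VC dimension $V$, the expected uniform deviation of an empirical mean of $J$ terms is $O(\sqrt{V/J})$ [21, Theorems 2.6.7 and 2.14.1].

Apply it to the functions $v^\top a$, $\ v^\top a\,\mathbf 1\{b-a^\top\zeta\ge c\}$ and $\mathbf 1\{b-a^\top\zeta=c\}$, indexed by $\zeta$ and $\|v\|\le1$. Their subgraphs are Boolean combinations of a bounded number of half-spaces of $\mathbb R^{m+2}$, so $V=O(m)$.

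The first two classes show that $-\frac1J\sum_j\phi'_+(b_j-a_j^\top\zeta)a_j$ deviates from its mean by $O(\sqrt{m/J})$, uniformly in $\zeta$ and in expectation. Any element of $\partial R(\zeta)$ differs from this vector by at most twice the fraction of points at kinks, which the third class bounds in the same way. The same argument applies to $F$, with the same mean vector. ∎

The hypothesis holds for the hinge loss when the features have a density, and for the two regression losses when the response has a conditional density.

## 7 Conclusions

When the inner objective is affine in the hyperparameters, the direction obtained by dropping the inner Hessian moves toward any hyperparameter whose training gradient resembles the validation gradient. This gives global guarantees at the level $\eta$ of their mismatch, whatever the conditioning of the inner problem. Methods based on the exact solution map lose a factor of order $\sqrt\kappa$ in the worst case, unless they make exponentially many queries.

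These guarantees are informative only when $\eta$ is small, and for nonconvex $F$ they give a small gradient rather than a small value. Theorem 5.2 does not cover methods that inspect $G$ itself, such as penalty methods. We do not know whether the rate of Theorem 4.1 is optimal, or whether Theorem 3.2 has an analogue with the mismatch measured in function values.
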